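# Learnability of Influence with Sample Complexity Sublinear in the Number of Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

We study PAC learning of influence functions in the Independent Cascade (IC) model, where each cascade reveals only its seed set and the set of nodes finally influenced. On a network with $n$ nodes and $r$ edges, Narasimhan, Parkes and Singer proved that $\widetilde O(n^3r/\epsilon^2)$ cascades suffice when the edge probabilities lie in $[\lambda,1-\lambda]$. We reduce this to $\widetilde O(\sqrt{nr}/\epsilon)$ for constant $\lambda$, and to $\widetilde O(n^{1/3}r^{2/3}/\epsilon)$ with no restriction on the probabilities. The learner is proper and works for every directed graph and every seed distribution. We also show that regressing each node's outcome on the seed set can require $\Omega(r/\epsilon)$ cascades, and that every learner can require $\Omega(n/\epsilon)$. The upper bounds come from a martingale that gives a short description of the difference between two IC models with similar cascade distributions.

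## 1 Introduction

An influence function predicts, from the set of individuals who start a cascade, how likely each member of a network is to be reached. Applications such as viral marketing take this function as input [2], so it must first be estimated from past cascades. Records of these cascades often say who was influenced but not when.

Narasimhan, Parkes and Singer [1] studied this problem in the PAC framework. Their Theorem 2 shows that IC influence functions can be learned to excess squared loss $\epsilon$ from $\widetilde O(n^3r/\epsilon^2)$ such records. Two routine arguments sharpen that bound. Least squares over a grid of edge weights gives $\widetilde O(r/\epsilon)$. Viewing each node's function as a mixture of disjunctions gives $\widetilde O(n/\epsilon^2)$. We take the smaller of the two as our baseline and claim no credit for it.

The first baseline pays for every edge, and the second gives up the $1/\epsilon$ rate. This leads to our question:

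*Can influence be learned at rate $1/\epsilon$ without paying for every edge?*

We show that it can, provided the learner uses the joint pattern of influenced nodes within each cascade.

**Main results.** Throughout, $r$ is an upper bound on the number of edges and $n\le r\le n^2$.

- **Weights in $[\lambda,1-\lambda]$:** Under the hypothesis of [1], $\widetilde O(\sqrt{nr/\lambda}/\epsilon)$ cascades suffice. On dense graphs with constant $\lambda$ this is $\widetilde O(n^{3/2}/\epsilon)$, compared with $\widetilde O(n^5/\epsilon^2)$ in [1] and $\widetilde O(n^2/\epsilon)$ from counting parameters.

- **Arbitrary weights:** $\widetilde O(n^{1/3}r^{2/3}/\epsilon)$ cascades suffice. Both upper bounds control the error at every node simultaneously, and neither requires knowledge of the edge set.

- **Lower bounds:** Every learner needs $\Omega(n/\epsilon)$ cascades in the worst case. For small $\epsilon$, learners that treat each node as a separate regression problem need $\Omega(r/\epsilon)$.

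Up to logarithmic factors, the general bound is below both baselines once $\epsilon<(n/r)^{2/3}$. The bound for constant $\lambda$ is below both once $\epsilon<(n/r)^{1/2}$. On dense graphs a gap to the lower bound remains. Like the partial observation result of [1], ours concerns sample size and does not give a polynomial time algorithm.

**Related work.** The closest work is [1], whose model, loss and observation setting we keep. He et al. [3] extend it to cascades with randomly missing activations and obtain the same $n^3r/\epsilon^2$ dependence for proper learning. Du et al. [4] and He et al. [3] also give improper learners based on random reachability features. Their guarantees depend on how well a proposal distribution matches the true law of reachability sets.

Another line of work estimates the edge parameters from cascades with time stamps. Zhang et al. [5] do so under independent seeding, and Kagan et al. [6] under identifiability conditions. We need neither assumption, and we never estimate individual edges.

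Several ingredients of our proof are known. Backward exploration from a node produces the reverse reachable sets of Borgs et al. [7], called susceptibility sets in epidemic theory [9]. Part (b) of Lemma 2 is a version of Ball's Wald identity for epidemics [8]. Approximating a mixture by a few random components is Maurey's method [10]. The statistical steps use standard likelihood ratio inequalities [11], estimation over empirical nets [12], and Assouad's method [13]. Our contribution is to evaluate the Wald weights of one model on the cascades of another. This gives a version of Maurey's method whose error shrinks with the Hellinger distance between the two models.

## 2 Preliminaries

**Influence model.** Let $G=(V,E)$ be a directed graph with $n\ge2$ nodes and at most $r$ edges. The edge from $i$ to $j$ has weight $w_{ij}\in[\lambda,1-\lambda]$, where $\lambda\in[0,1/2)$. Taking $\lambda=0$ imposes no restriction. We set $w_{ij}=0$ for non-edges.

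We use the random subgraph description of the IC model [2]. Each edge is *live* independently with probability equal to its weight, and *dead* otherwise. A seed set $X$ influences the set $Y\supseteq X$ of nodes reachable from $X$ along live edges. For $Y\supseteq X$, the law of this set satisfies

$$P_{\mathbf w}(Y\mid X)=C_{\mathbf w}(X,Y)\prod_{i\in Y,\ j\notin Y}(1-w_{ij}),\tag{1}$$

where $C_{\mathbf w}(X,Y)$ is the probability that $X$ reaches all of $Y$ using only edges inside $Y$. The influence function is $F_u^{\mathbf w}(X)=\sum_{Y\ni u}P_{\mathbf w}(Y\mid X)$.

**Observations and loss.** The learner receives independent pairs $(X,Y)$. The seed set $X$ is drawn from an arbitrary unknown distribution $\mu$, and $Y\sim P_{\mathbf w^*}(\cdot\mid X)$. We abbreviate $P_{\mathbf w^*}$ to $P_*$ and $F^{\mathbf w^*}$ to $F^*$, and write $\|f\|_\mu^2=\mathbf E_{X\sim\mu}f(X)^2$.

The error of a function $F$ is $\mathrm{err}[F]=\frac1n\sum_u\mathbf E(\mathbf 1(u\in Y)-F_u(X))^2$. Since $F^*_u(X)$ is the conditional mean of $\mathbf 1(u\in Y)$, the excess error is

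$$\mathrm{err}[F]-\mathrm{err}[F^*]=\frac1n\sum_u\|F_u-F_u^*\|_\mu^2.\tag{2}$$

A proper PAC learner outputs an IC influence function whose excess error is at most $\epsilon$ with probability at least $1-\delta$. The notation $\widetilde O$ hides powers of $\ln(n/(\epsilon\delta))$.

**Distance between models.** We measure the distance from $\mathbf w$ to $\mathbf w^*$ at a seed set $X$ by the squared Hellinger distance

$$H_{\mathbf w}^2(X)=\sum_Y\Big(\sqrt{P_{\mathbf w}(Y\mid X)}-\sqrt{P_*(Y\mid X)}\Big)^2\in[0,2].$$

**A finite set of models.** For a sample of size $2m$, put $M=\lceil2mr/\delta\rceil$ and

$$\Gamma=\{\lambda+k/M:k=0,1,\dots\}\cap[\lambda,1-\lambda).$$

This grid has at most $M$ points, and every admissible weight is within $1/M$ of one of them. Each $w\in\Gamma$ satisfies $1-w\ge\max\{\lambda,1/M-\lambda\}\ge1/(2M)$.

Let $\mathcal W$ be the set of models on $G$ with weights in $\Gamma$. If $G$ is unknown, let $\mathcal W$ contain these models for every graph on $V$ with at most $r$ edges. In either case $|\mathcal W|\le(2n^2M)^r$. Put $\Lambda=\ln(|\mathcal W|/\delta)$.

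## 3 The Independent Cascade model

**Theorem 1 (PAC learnability with sublinear dependence on the edges).** *There are an absolute constant $C$ and a proper learner such that the following holds for every $G$, $\mu$, $\lambda\in[0,1/2)$, $\mathbf w^*\in[\lambda,1-\lambda]^E$ and $\delta\in(0,1)$. Given $2m$ partially observed cascades, the learner returns $\widehat{\mathbf w}$ which, with probability at least $1-\delta$, satisfies*

$$\max_{u\in V}\|F_u^{\widehat{\mathbf w}}-F_u^*\|_\mu^2\ \le\ C\,\min\Big\{n^{1/3}r^{2/3},\sqrt{nr/\lambda}\Big\}\,\frac{\ln^2(mn/\delta)}{m}.$$

*The second term in the minimum is $+\infty$ when $\lambda=0$. In particular, the sample complexity is*

$$\widetilde O\Big(\epsilon^{-1}\min\big\{n^{1/3}r^{2/3},\sqrt{nr/\lambda}\big\}\Big).$$

*The same bound holds if the learner is given $r$ but not $E$, in which case its output has at most $r$ edges.*

We describe the argument here and give complete proofs in Appendix A. The likelihood of the observed sets first confines the model to a Hellinger ball of squared radius $\widetilde O(r/m)$. We then show that the influence functions in this ball can be covered, at a much finer scale, with far fewer than $r$ bits per node. A regression step chooses among the remaining candidates.

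The covering property we need is the following.

**Definition 1 (Sketch).** *The set $\mathcal W$ has an $(\alpha,D)$-sketch if, for every $\mathbf w^*\in\mathcal W$ and $u\in V$, there is a set $\mathcal G_u$ of at most $e^D$ functions $2^V\to[0,1]$ with this property: for each $\mathbf w\in\mathcal W$ there is a random $g\in\mathcal G_u$ such that*

$$\mathbf E_g\big(g(X)-F_u^{\mathbf w}(X)\big)^2\le\alpha H_{\mathbf w}^2(X)+1/m\qquad\text{for all }X\subseteq V.$$

The set $\mathcal G_u$ may depend on $\mathbf w^*$ because only the analysis uses it.

### 3.1 Comparing two models

Fix a node $u$ and a model $\mathbf w$ with all weights below $1$. Parallel edges are allowed in this construction. We explore the live edges of $\mathbf w$ backwards from $u$.

Start with $A_0=\{u\}$ and $B_0=\emptyset$. While some untested edge leads from $V\setminus A_t$ into $A_t$, test the first such edge in a fixed order. If it is live, add its tail to $A_t$. If it is dead, add the edge to $B_t$. Let $T$ be the total number of tests, and define

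$$Z_t(Y)=\mathbf 1(Y\cap A_t=\emptyset)\prod_{e\in B_t:\ \mathrm{tail}(e)\in Y}\frac1{1-w_e}.$$

We average this weight over the cascades of each model:

$$h_t(X)=\sum_YP_*(Y\mid X)Z_t(Y),\qquad a_t(X)=\sum_YP_{\mathbf w}(Y\mid X)Z_t(Y).$$

**Lemma 2 (Exploration martingale).** *Fix $X\subseteq V$, and take expectations over the exploration.*

*(a) The processes $h_t(X)$ and $a_t(X)$ are nonnegative martingales, with $h_0(X)=1-F_u^*(X)$ and $a_0(X)=1-F_u^{\mathbf w}(X)$.*

*(b) We have $a_T(X)=\mathbf 1(X\cap A_T=\emptyset)$. Hence $a_t(X)\le1$ for all $t$.*

*(c) Every stopping time $\tau\le T$ satisfies $\mathbf E\big(\sqrt{h_\tau(X)}-\sqrt{a_\tau(X)}\big)^2\le H_{\mathbf w}^2(X)$.*

Thus $h_T-a_T$ is an unbiased estimate of $F_u^{\mathbf w}-F_u^*$, and it is usually small when the models are close. Given $\mathbf w^*$, it is determined by the set $A_T$ and one number per node.

The obstacle is that $h_T$ is occasionally very large. When weights are bounded below, the whole exploration is short enough to record, so we can stop the martingale before it grows.

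**Lemma 3 (Sketch for weights bounded below).** *Let $\lambda>0$ and $\ell=\lceil\frac4\lambda(n+\ln(8m))\rceil$. For every integer $K\ge1$, the set $\mathcal W$ has a sketch with $\alpha=32/K$ and $D=K\ell\ln(3n^2M)$.*

For arbitrary weights we record only the final state, and estimate the contribution of large values of $h_T$ separately.

**Lemma 4 (Sketch for arbitrary weights).** *Let $\gamma\in(0,1]$ and $K=\lceil8\gamma^{-2}\ln(16m)\rceil$. The set $\mathcal W$ has a sketch with $\alpha=34\gamma$ and $D=Kn\ln\big(2+8mn^2\ln(2M)\big)$.*

### 3.2 The learning algorithm

Given sketch parameters $(\alpha,D)$, set

$$\eta^2=\frac{11\alpha\Lambda+2+D+\ln(n/\delta)}m.\tag{3}$$

Split the sample into two halves of size $m$. Let $\mathcal L(\mathbf w)$ be the product of $P_{\mathbf w}(Y\mid X)$ over the first half. Let $\|f\|_S^2$ be the average of $f(X)^2$ over the seed sets in the second half.

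1. **Localize.** Form $\mathcal V=\{\mathbf w\in\mathcal W:\mathcal L(\mathbf w)\ge e^{-\Lambda}\max_{\mathbf w'\in\mathcal W}\mathcal L(\mathbf w')\}$.

2. **Regress.** For each node $u$, take a maximal subset $\mathcal P_u$ of $\{F_u^{\mathbf w}:\mathbf w\in\mathcal V\}$ whose pairwise $\|\cdot\|_S$ distances exceed $2\eta$, chosen greedily in a fixed order. Let $\widehat F_u\in\mathcal P_u$ minimize the squared error against the labels $\mathbf 1(u\in Y)$ in the second half.

3. **Combine.** Return $\widehat{\mathbf w}\in\mathcal V$ minimizing $\max_u\|F_u^{\mathbf w}-\widehat F_u\|_S$.

**Lemma 5 (From sketches to learning).** *Suppose that $\mathcal W$ has an $(\alpha,D)$-sketch and $\mathbf w^*\in\mathcal W$. With probability at least $1-5\delta$, we have $\|F_u^{\widehat{\mathbf w}}-F_u^*\|_\mu\le14\eta$ for every $u$.*

Up to logarithms, Lemma 3 makes $m\eta^2$ of order $r/K+Kn/\lambda$, and Lemma 4 makes it of order $\gamma r+n/\gamma^2$. Balancing the terms gives Theorem 1.

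**Computation.** The algorithm searches over $\mathcal W$ and takes exponential time. It applies under full observation by ignoring the time stamps, but it does not replace the polynomial time algorithm that [1] gives for that setting under additional assumptions.

## 4 Lower bounds

Call a learner *node-wise* if its estimate of $F_u$ depends on the sample only through the pairs $(X,\mathbf 1(u\in Y))$. Such a learner may know $G$ and $\mu$, and may be improper.

**Theorem 6 (Lower bounds on sample complexity).** *There is an absolute constant $c>0$ such that the following hold for $n\ge16$, $n\le r\le n^2$ and $\delta<1/7$.*

*(a) Let $\lambda\le1/4$ and $\epsilon\le c$. On some graph with $n$ nodes and at most $r$ edges, every PAC learner needs at least $cn/\epsilon$ cascades, even under full observation.*

*(b) Let $\lambda=0$ and $\epsilon\le c(n/r)^2$. On some graph with $n$ nodes and at most $r$ edges, every node-wise PAC learner needs at least $cr/\epsilon$ cascades.*

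The proof is in Appendix B. Both constructions let one hub control half of the network. In (b), a Hadamard design makes the hub's influence function encode $\Omega(r)$ independent bits.

Part (b) shows that better covering bounds for the full classes $\{F_u^{\mathbf w}\}$ could not yield the general bound of Theorem 1. The joint likelihood in Step 1 supplies information that separate regressions lack.

## 5 Conclusion

IC influence functions are properly learnable from partial observations at rate $1/\epsilon$, with sublinear dependence on the number of edges. Up to logarithms, the ratio between our upper and lower bounds is $(r/n)^{1/2}$ for constant $\lambda\le1/4$, and $(r/n)^{2/3}$ for unrestricted weights. We leave open whether $\widetilde O(n/\epsilon)$ cascades suffice on every graph.

# Appendix

## A Proofs for Section 3

### A.1 Proof of Theorem 1

Round each true weight to a point of $\Gamma$ within distance $1/M$, obtaining $\mathbf w^\circ\in\mathcal W$. Couple the two models by using the same uniform random variable for each edge. Their live subgraphs differ with probability at most $r/M$.

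The two samples of size $2m$ therefore coincide except with probability $2mr/M\le\delta$. Moreover, $|F_u^*(X)-F_u^{\mathbf w^\circ}(X)|\le r/M\le\eta$ for all $u$ and $X$. Applying Lemma 5 with $\mathbf w^\circ$ as the true model gives, with probability at least $1-6\delta$,

$$\max_u\|F_u^{\widehat{\mathbf w}}-F_u^*\|_\mu\le15\eta.$$

Let $L=\ln(mn/\delta)$. Since $r\le n^2$, we have $\Lambda=O(rL)$. We choose the sketch in one of two ways.

- Lemma 4 with $\gamma=(n/r)^{1/3}$ gives $m\eta^2=O(\gamma rL+\gamma^{-2}nL^2)=O(n^{1/3}r^{2/3}L^2)$.

- If $\lambda r\ge n$, Lemma 3 with $K=\lceil\sqrt{\lambda r/n}\,\rceil$ gives $m\eta^2=O(rL/K+KnL^2/\lambda)=O(\sqrt{nr/\lambda}\,L^2)$.

If $\lambda r<n$, then $\sqrt{nr/\lambda}>r\ge n^{1/3}r^{2/3}$, so the first choice already attains the minimum in the theorem. The learner uses the available choice with smaller $\eta$. Replacing $\delta$ by $\delta/6$ proves the error bound, and (2) gives the sample complexity. $\square$

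### A.2 Proof of Lemma 2

(a) Fix $Y$, and let $e$ be the next edge tested. If its tail is outside $Y$, then $Z_t(Y)$ does not change. If its tail is in $Y$, then $Z_t(Y)$ becomes zero with probability $w_e$ and is divided by $1-w_e$ otherwise. Hence $Z_t(Y)$ is a martingale, with $Z_0(Y)=\mathbf 1(u\notin Y)$. Averaging over $Y$ proves (a).

(b) Put $R=A_T$. Every tested edge has its head in $R$. At termination, every edge from $V\setminus R$ into $R$ has been tested and found dead. Consequently

$$Z_T(Y)=\mathbf 1(Y\cap R=\emptyset)\prod_{e\text{ from }Y\text{ to }R}\frac1{1-w_e}.\tag{4}$$

If $X$ meets $R$, then so does every $Y\supseteq X$, and $a_T(X)=0$.

Otherwise, consider $X\subseteq Y\subseteq V\setminus R$. Multiplying (1) by (4) cancels exactly the factors for edges from $Y$ into $R$. What remains is formula (1) for the graph with $R$ deleted. These probabilities sum to one, so $a_T(X)=1$. Finally, $a_t(X)$ is a conditional expectation of $a_T(X)$ and is therefore at most one.

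(c) The reverse triangle inequality for the $\ell_2$ seminorm with weights $Z_\tau(Y)$ gives

$$\Big(\sqrt{h_\tau(X)}-\sqrt{a_\tau(X)}\Big)^2\le\sum_YZ_\tau(Y)\Big(\sqrt{P_*(Y\mid X)}-\sqrt{P_{\mathbf w}(Y\mid X)}\Big)^2.$$

Since $T$ is bounded, optional stopping gives $\mathbf EZ_\tau(Y)=Z_0(Y)\le1$. Taking expectations proves (c). $\square$

The next two proofs use the following inequalities, valid for $a\in[0,1]$ and $h\ge0$:

$$(\min\{h,4\}-a)^2\le9(\sqrt h-\sqrt a)^2,\qquad h\,\mathbf 1(h>4)\le4(\sqrt h-\sqrt a)^2.\tag{5}$$

For $h\le4$, the first follows from $\sqrt h+\sqrt a\le3$. For $h>4$, its left side is constant in $h$ and its right side increases. The second follows from $\sqrt h-1\ge\sqrt h/2$ when $h>4$.

### A.3 Proof of Lemma 3

Fix $\mathbf w^*$, $u$ and $\mathbf w$.

**Splitting strong edges.** Replace each edge of $\mathbf w$ with weight $w>1/2$ by $k=\lceil\log_2\frac1{1-w}\rceil$ parallel edges, each of weight $1-(1-w)^{1/k}$. This leaves $P_{\mathbf w}$ unchanged. The new weights lie in $[1-2^{-1/2},1/2]$, so all edge weights now lie in $[\lambda/2,1/2]$. Run the exploration on this multigraph. Each test multiplies $Z_t(Y)$ by at most $2$.

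**A bounded unbiased estimate.** For each $X$, let $\tau=\tau(X)$ be the first time at which $h_t(X)>4$, or $T$ if there is no such time. Define

$$f(X)=h_\tau(X)-a_T(X).$$

Since $h_0\le1$ and $h_{t+1}\le2h_t$, we have $h_\tau\le8$ and $|f|\le8$. Lemma 2(a) and optional stopping give $\mathbf Ef(X)=F_u^{\mathbf w}(X)-F_u^*(X)$.

If $h_\tau\le4$, then $\tau=T$, and (5) gives $f^2\le9(\sqrt{h_\tau}-\sqrt{a_\tau})^2$. If $h_\tau>4$, then (5) gives $f^2\le8h_\tau\le32(\sqrt{h_\tau}-\sqrt{a_\tau})^2$. By Lemma 2(c),

$$\mathbf Ef(X)^2\le32H_{\mathbf w}^2(X).$$

**Length of the exploration.** Each test is live with conditional probability at least $\lambda/2$, and fewer than $n$ tests are live. Continue the sequence of outcomes after time $T$ with independent coins of bias $\lambda/2$. Let $N$ count the successes among the first $\ell$ outcomes. Then

$$\mathbf Ee^{-N}\le\big(1-(1-e^{-1})\lambda/2\big)^\ell\le e^{-\lambda\ell/4},$$

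and so

$$\mathbf P(T>\ell)\le\mathbf P(N\le n)\le e^{n-\lambda\ell/4}\le\frac1{8m}.$$

Put $f'=f\cdot\mathbf 1(T\le\ell)$. At every $X$, its mean differs from that of $f$ by at most $1/m$, and its second moment is no larger.

**Counting.** For each test, record the endpoints of the edge, its original weight in $\Gamma$, and the outcome. This record determines $A_T$ and all the functions $Z_t$. Together with $\mathbf w^*$, it determines every $h_t$, every $\tau(X)$ and, by Lemma 2(b), the function $a_T$. It therefore determines $f$, with no further information about $\mathbf w$.

Each entry has at most $2n^2M$ possible values. Thus $f'$ belongs to a set of at most $(3n^2M)^\ell$ functions, including the zero function, and this set does not depend on $\mathbf w$.

**Averaging.** Take independent copies $f'_1,\dots,f'_K$ of $f'$. Let $g$ be $F_u^*+\frac1K\sum_kf'_k$, clipped to $[0,1]$. There are at most $(3n^2M)^{K\ell}$ possibilities for $g$. Clipping cannot increase the error, so the bias and variance bounds give

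$$\mathbf E\big(g(X)-F_u^{\mathbf w}(X)\big)^2\le\frac{32}KH_{\mathbf w}^2(X)+\frac1{m^2}.\qquad\square$$

### A.4 Proof of Lemma 4

Fix $\mathbf w^*$, $u$ and $\mathbf w$, and run the exploration without splitting edges. All estimates below hold at each $X$, which we omit from the notation. Write $H^2$ for $H^2_{\mathbf w}(X)$.

**Separating the tail.** Let $q=\min\{h_T,4\}$ and

$$\rho=\mathbf E[h_T-q]=1-F_u^*-\mathbf Eq.$$

Then $\rho\in[0,1]$. Lemma 2 and (5) give

$$F_u^{\mathbf w}=F_u^*+\mathbf E[q-a_T]+\rho,\qquad\mathbf E(q-a_T)^2\le9H^2,\qquad\rho\le4H^2.\tag{6}$$

**Estimating both parts.** Let $\bar q$ and $\bar a$ be the averages of $q$ and $a_T$ over $K$ independent explorations. The same explorations are used for every $X$. Define

$$\widehat\rho=\max\{0,\ 1-F_u^*-\bar q-\gamma\},\qquad g_0=F_u^*+\bar q-\bar a+\widehat\rho.$$

By (6), the variance of $\bar q-\bar a$ is at most $9H^2/K$.

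Since $q\in[0,4]$, Hoeffding's inequality gives $|\bar q-\mathbf Eq|\le\gamma$ except with probability $2e^{-K\gamma^2/8}\le1/(8m)$. On this event, $\max\{0,\rho-2\gamma\}\le\widehat\rho\le\rho$, and hence

$$(\widehat\rho-\rho)^2\le\min\{\rho,2\gamma\}^2\le2\gamma\rho\le8\gamma H^2.$$

Off this event, $(\widehat\rho-\rho)^2\le1$ because both numbers lie in $[0,1]$. Using $(x+y)^2\le2x^2+2y^2$, we obtain

$$\mathbf E(g_0-F_u^{\mathbf w})^2\le\Big(\frac{18}K+16\gamma\Big)H^2+\frac1{4m}.\tag{7}$$

**Rounding and counting.** By (4),

$$Z_T(Y)=\mathbf 1(Y\cap R=\emptyset)\exp\Big(\sum_{i\in Y}b_i\Big),\qquad b_i=-\sum_{j\in R}\ln(1-w_{ij})\quad(i\notin R).$$

Each $b_i$ lies in $[0,n\ln(2M)]$. Round it down to a multiple of $1/(8mn)$. This multiplies each $Z_T(Y)$, and hence $h_T$, by a factor in $[e^{-1/(8m)},1]$. It therefore changes $q$ by at most $1/(2m)$.

We can write $g_0=F_u^*-\bar a+\max\{\bar q,\,1-F_u^*-\gamma\}$, so rounding also changes $g_0$ by at most $1/(2m)$. Let $g$ be the rounded version of $g_0$, clipped to $[0,1]$. By (7) and $36/K\le2\gamma$,

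$$\mathbf E(g-F_u^{\mathbf w})^2\le\Big(\frac{36}K+32\gamma\Big)H^2+\frac1{2m}+\frac1{2m^2}\le34\gamma H^2+\frac1m.$$

Given $\mathbf w^*$, the function $g$ is determined by $Kn$ symbols. For each exploration and each node $i$, the symbol either says that $i\in R$ or gives the rounded value of $b_i$. Each symbol has at most $2+8mn^2\ln(2M)$ values, which gives the stated $D$. $\square$

### A.5 Proof of Lemma 5

Write $\widehat{\mathbf E}$ for the average over the second half of the sample. For a fixed function $\phi:2^V\to[0,1]$ and $x>0$, each of the inequalities

$$\widehat{\mathbf E}\phi\le2\mathbf E\phi+x/m,\qquad\mathbf E\phi\le2\widehat{\mathbf E}\phi+2x/m\tag{8}$$

fails with probability at most $e^{-x}$. This follows from Markov's inequality and the bounds $\mathbf Ee^\phi\le e^{2\mathbf E\phi}$ and $\mathbf Ee^{-\phi}\le e^{-\mathbf E\phi/2}$.

**Localization.** Let $J(\mathbf w)=\mathcal L(\mathbf w)/\mathcal L(\mathbf w^*)$, which is defined almost surely. We have $\mathbf EJ(\mathbf w)\le1$ and

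$$\mathbf E\sqrt{J(\mathbf w)}=\big(1-\tfrac12\mathbf E_\mu H_{\mathbf w}^2\big)^m\le\exp\big(-\tfrac m2\mathbf E_\mu H_{\mathbf w}^2\big).$$

Markov's inequality and a union bound show that, except with probability $2\delta$, every $\mathbf w\in\mathcal W$ satisfies

$$J(\mathbf w)\le e^\Lambda,\qquad\sqrt{J(\mathbf w)}\le\exp\big(\Lambda-\tfrac m2\mathbf E_\mu H_{\mathbf w}^2\big).$$

The first inequality puts $\mathbf w^*$ in $\mathcal V$. Every $\mathbf w\in\mathcal V$ has $J(\mathbf w)\ge e^{-\Lambda}$, so the second gives $\mathbf E_\mu H_{\mathbf w}^2\le3\Lambda/m$.

Apply the first inequality of (8) to $H_{\mathbf w}^2/2$ with $x=\Lambda$, for every $\mathbf w\in\mathcal W$. Except with a further probability $\delta$, every $\mathbf w\in\mathcal V$ also satisfies $\widehat{\mathbf E}H_{\mathbf w}^2\le8\Lambda/m$. Assume from now on that these events hold.

**Size of the nets.** Let $\mathbf w\in\mathcal V$ and $u\in V$. By Definition 1,

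$$\mathbf E_g\Big[\|g-F_u^{\mathbf w}\|_\mu^2+\|g-F_u^{\mathbf w}\|_S^2\Big]\le\frac{11\alpha\Lambda+2}m\le\eta^2.$$

Hence some $g_u^{\mathbf w}\in\mathcal G_u$ is within $\eta$ of $F_u^{\mathbf w}$ in both norms. Two members of $\mathcal P_u$ cannot share such an approximant, because their $\|\cdot\|_S$ distance exceeds $2\eta$. It follows that $|\mathcal P_u|\le e^D$. By maximality, some $\phi_u\in\mathcal P_u$ satisfies $\|\phi_u-F_u^*\|_S\le2\eta$.

**Regression.** Condition on the first half and on the seed sets of the second half. This fixes the events above, the sets $\mathcal P_u$ and the functions $\phi_u$. The residuals $\xi_u=\mathbf 1(u\in Y)-F_u^*(X)$ are independent across the $m$ cascades. Each has mean zero and lies in an interval of length one.

By Hoeffding's inequality, for each $\phi\in\mathcal P_u$ the bound

$$\widehat{\mathbf E}\big[\xi_u(\phi-\phi_u)\big]\le\eta\|\phi-\phi_u\|_S$$

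fails with probability at most $e^{-2m\eta^2}\le e^{-D}\delta/n$. It therefore holds for all $u$ and $\phi$ except with probability $\delta$.

Put $s=\|\widehat F_u-F_u^*\|_S$. Comparing the empirical squared errors of $\widehat F_u$ and $\phi_u$ gives

$$s^2\le\|\phi_u-F_u^*\|_S^2+2\widehat{\mathbf E}\big[\xi_u(\widehat F_u-\phi_u)\big]\le4\eta^2+2\eta(s+2\eta).$$

Thus $s\le4\eta$ for every $u$. Since $\mathbf w^*$ is a candidate in Step 3, we get $\|F_u^{\widehat{\mathbf w}}-\widehat F_u\|_S\le4\eta$, and so $\|F_u^{\widehat{\mathbf w}}-F_u^*\|_S\le8\eta$ for every $u$.

**Passing to $\mu$.** The sets $\mathcal G_u$ do not depend on the sample. Apply the second inequality of (8) with $x=D+\ln(n/\delta)$. Except with probability $\delta$,

$$\|g-F_u^*\|_\mu^2\le2\|g-F_u^*\|_S^2+2\eta^2\qquad\text{for all }u\text{ and all }g\in\mathcal G_u.$$

For $g=g_u^{\widehat{\mathbf w}}$ we have $\|g-F_u^*\|_S\le9\eta$, and hence $\|g-F_u^*\|_\mu\le\sqrt{164}\,\eta<13\eta$. Since $\|g-F_u^{\widehat{\mathbf w}}\|_\mu\le\eta$, the lemma follows. The failure probabilities sum to $5\delta$. $\square$

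## B Proofs for Section 4

Both graphs contain a hub $o$ and $\lfloor n/2\rfloor$ *followers*. The only edge incident to a follower comes from the hub and has weight $1/2$. Followers are never seeded.

**Lemma 7 (Testing many signs).** *Let $\mu$ be uniform on distinct seed sets $x_1,\dots,x_N$. Suppose that for each $\sigma\in\{\pm1\}^N$ there is a model with $F_o(x_s)=p_{\sigma_s}$ for all $s$, where $p_+,p_-\in[1/4,3/4]$ and $|p_+-p_-|=\kappa>0$. Suppose that the estimates for the followers are computed, possibly with randomization, from $m\le N/(12\kappa^2)$ independent pairs $(X,\mathbf 1(o\in Y))$. Then, for some $\sigma$, the excess error is at least $\kappa^2/384$ with probability at least $1/7$.*

*Proof.* The Kullback–Leibler divergence between the Bernoulli laws with means $p_+$ and $p_-$ is at most $16\kappa^2/3$. Flipping one sign therefore changes the law of the data by a divergence of at most $16m\kappa^2/(3N)\le4/9$. By Pinsker's inequality, the total variation distance is at most $1/2$. Under a uniformly random $\sigma$, any guess of a given sign is thus wrong with probability at least $1/4$.

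For each follower $u$ and index $s$, guess $\sigma_s$ by rounding the estimate of $F_u(x_s)$ to the nearer of $p_+/2$ and $p_-/2$. The fraction of wrong guesses has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/7$.

Each wrong guess has squared error at least $\kappa^2/16$, and at least a third of the nodes are followers. By (2), the excess error is then at least $\kappa^2/384$. The probability bound holds on average over $\sigma$, so it holds for some $\sigma$. $\square$

### B.1 Proof of Theorem 6(a)

Use the remaining $N=\lceil n/2\rceil-1$ nodes as sources. Join source $s$ to the hub with weight $\frac12+10\sigma_s\sqrt\epsilon$, and let $x_s=\{s\}$. There are $n-1$ edges, and for $\epsilon\le1/1600$ all weights lie in $[1/4,3/4]$.

Given the seed and the state of the hub, the rest of the cascade, including its time stamps, has a law that does not depend on $\sigma$. Any learner can therefore be simulated from the pairs in Lemma 7. Here $\kappa=20\sqrt\epsilon$, so $\kappa^2/384>\epsilon$. More than $N/(4800\epsilon)$ cascades are necessary. $\square$

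### B.2 Proof of Theorem 6(b)

Let $k$ be the largest power of two not exceeding $\max\{2,r/(8n)\}$. Use $\lfloor n/8\rfloor$ sources and $k\le n/8$ middle nodes, and leave any unused nodes isolated. Join every source to every middle node. Join every middle node to the hub with weight $1/k$. The number of edges is at most $r/4+r/8+r/2\le r$.

Let $v_1,\dots,v_{k-1}\in\{\pm1\}^k$ be the nonconstant rows of a Sylvester–Hadamard matrix. They are orthogonal to one another and to the all-ones vector. For each source $i$ and row $l$, take the seed set

$$x_{i,l}=\{i\}\cup\{\text{middle nodes }j:v_l(j)=-1\}.$$

There are $N=\lfloor n/8\rfloor(k-1)\ge r/512$ such sets.

Put $\theta=120\sqrt\epsilon$. Since $k\le2r/n$, we have $\theta\le1/k$ when $c$ is small enough. For signs $\sigma_{i,l}$, define

$$z_{ij}=\frac1{2k}\Big(1+\theta\sum_l\sigma_{i,l}v_l(j)\Big)\in[0,1/k],\qquad w_{ij}=k(1-e^{-z_{ij}})\in[0,1].$$

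Consider the seed set $x_{i,l}$. Each of the $k/2$ seeded middle nodes fails to influence the hub with probability $1-1/k$. Each unseeded middle node $j$ fails with probability $1-w_{ij}/k=e^{-z_{ij}}$. These events are independent. By orthogonality,

$$\sum_{j:\,v_l(j)=1}z_{ij}=\sum_j\frac{1+v_l(j)}2\,z_{ij}=\frac{1+\theta\sigma_{i,l}}4.$$

Therefore $F_o(x_{i,l})=p_{\sigma_{i,l}}$, where

$$p_\pm=1-(1-1/k)^{k/2}e^{-(1\pm\theta)/4}.$$

We have $(1-1/k)^{k/2}\in[1/2,e^{-1/2}]$ and $\theta\le1/2$. Both values $p_\pm$ thus lie in $[1/4,3/4]$, and their difference $\kappa$ lies in $[\theta/6,\theta]$. In particular, $\kappa^2/384>\epsilon$.

A node-wise learner estimates a follower's function from the seed sets and that follower's labels. These can be simulated from the pairs $(X,\mathbf 1(o\in Y))$. By Lemma 7, the learner needs more than $N/(12\theta^2)=\Omega(r/\epsilon)$ cascades. $\square$
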